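# On the Impossibility of Oracle-Efficient PAC RL with Rich Observations and Stochastic Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether PAC reinforcement learning with rich observations reduces to standard optimization over policies and value functions. Dann et al. (2018) gave such a reduction for deterministic hidden state dynamics and left the stochastic case open. We prove that in the stochastic case no such reduction exists. With $K$ actions and horizon $H$, every algorithm that accesses its function classes through cost-sensitive classification, linear programming and least-squares oracles needs time $K^{\Omega(H)}$, on problems whose sample complexity is polynomial. Uniformly random exploration matches this bound up to the constant in the exponent. The bound is unconditional, and it persists for arbitrary optimization over policies and arbitrary convex programs over values or $Q$-values. We also show that black-box access is essential to the barrier: if the same primitives are solved by efficient statistical query algorithms, realizability alone gives a polynomial-time algorithm.

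## 1 Introduction

We consider episodic reinforcement learning (RL) in which a small hidden state controls the dynamics, while the agent sees only a rich observation generated from that state. The agent has a class of policies and a class of value functions, which contain the optimal ones. The statistical problem is well understood. The algorithm OLIVE [1] finds a near-optimal policy with a number of episodes polynomial in the number of hidden states and in the logarithm of the class sizes.

OLIVE enumerates its classes, and Jiang et al. [1] asked whether optimization oracles could replace the enumeration, as they do for contextual bandits. Dann et al. [2] made the question precise using three oracles: cost-sensitive classification (CSC) over policies, and linear programming (LP) and least squares (LS) over value functions. Their algorithm VALOR is efficient in this model when the hidden dynamics are deterministic. For stochastic dynamics they proved that OLIVE is not, unless P = NP. Their hard instances are tabular, so other algorithms solve them easily, and they left the existence of an efficient algorithm as their main open question.

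We settle this question in their oracle model. In Section 4 we construct processes with $K(H+1)$ hidden states per level on which every algorithm needs time of order $(8K/9)^{H/2}$. The algorithm may know the hidden dynamics and use unlimited computation between oracle calls. It may also use oracles much stronger than CSC, LP and LS. Thus VALOR's guarantee has no analogue for general stochastic dynamics.

The main difficulty is the LP oracle. Its constraints can link observations from different time steps, and over a small nonconvex class they can expose hidden structure that regression cannot see. We control all such queries at once with a geometric lemma: a convex set that is likely to contain the optimal value function must meet a random affine space of low dimension.

Section 5 gives a positive complement. If classification over the policies and linear optimization over the values are performed by statistical query algorithms, then the general stochastic problem can be solved in polynomial time. The reduction uses the queries that these algorithms make, which an oracle hides.

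## 2 Related Work

Known oracle-efficient methods for stochastic dynamics change either the oracle or the access model. Du et al. [3] use a decoder class under a separability condition. Misra et al. [4] and Mhammedi et al. [5] remove that condition using supervised learning on *pairs* of observations. Rohatgi and Foster [6] prove that such two-context regression is necessary and sufficient for reward-free exploration with a decoder class, under a regularity condition. Model-based methods fit transitions by maximum likelihood [7], and other methods need resets to earlier observations [8].

The closest lower bound is due to Golowich, Moitra and Rohatgi [9]. Assuming subexponentially secure pseudorandom permutations, they show that a regression oracle does not suffice for RL in this setting. We borrow their idea of *open-loop indistinguishability*, meaning that all fixed action sequences induce the same state distributions. Their oracle only has to return an accurate predictor, so their result does not cover constrained optimization over a class, the operation that drives VALOR. Their cryptographic assumption gives succinctly described classes, which ours are not. As in the oracle lower bounds of Hazan and Koren [10] for online learning, we restrict access to the classes and make no complexity assumption. Kane et al. [11] prove hardness for linear optimal value functions, in MDPs that need not have few hidden states.

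Our algorithm draws on several known ideas. Extracting features from a statistical query learner [12] follows the standard characterizations of that model [13, 14, 15]. Our model fitting is a form of multicalibration [16]. Bounded transition densities prevent error amplification in the work of Xie and Jiang [17], and models supported on sampled observations appear in [18]. Monotone optimistic updates go back to Delayed Q-learning [19].

## 3 Setting and Background

We use the model of [2]. An episode has $H$ levels. At level $h$ the hidden state $s_h$ lies in a set $\mathcal S_h$ of size at most $M$. The agent sees $x_h\sim O_{s_h}$ in $\mathcal X_h$, chooses $a_h\in\mathcal A=[K]$, and receives a reward $r_h$ whose law depends on $(x_h,a_h)$. Then $s_{h+1}\sim\Gamma(\cdot\mid s_h,a_h)$. Rewards are nonnegative and sum to at most one. The emission distributions $O_s$ have disjoint supports, so an unknown *decoder* maps each $x\in\mathcal X=\bigcup_h\mathcal X_h$ to its hidden state.

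We write $V^\pi$ for the expected return of $\pi$ and $V^\star$ for its maximum. The optimal policy, value function and $Q$-function are $\pi^\star$, $g^\star$ and $Q^\star$. The goal is to find $\hat\pi$ with $V^{\hat\pi}\ge V^\star-\epsilon$, with probability at least $1-\delta$.

### 3.1 Function Classes and Optimization Oracles

The agent has classes $\Pi\subset\mathcal A^{\mathcal X}$ and $\mathcal G\subset[0,1]^{\mathcal X}$ with $\pi^\star\in\Pi$ and $g^\star\in\mathcal G$. The CSC oracle minimizes $\sum_i c_i(\pi(x_i))$ over $\Pi$. The LS oracle minimizes $\sum_i(g(x_i)-v_i)^2$ over $\mathcal G$. The LP oracle maximizes a functional $\sum_i\alpha_i g(x_i)$ over $\mathcal G$ subject to inequalities on other such functionals, with a tolerance on both the objective and the constraints.

An algorithm is *oracle-efficient* if it accesses the classes only through these oracles and runs in time polynomial in $M,K,H,1/\epsilon,1/\delta$, $\log(|\Pi||\mathcal G|)$ and the length of an observation. As in [2], LP tolerances are inverse polynomial relative to the coefficients. We also treat exact LP below.

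Our lower bound gives the agent more. It also receives a class $\mathcal F\subset[0,1]^{\mathcal X\times\mathcal A}$ containing $Q^\star$, a class $\Phi$ containing the decoder, and the following oracles.

**Policy oracle.** Given any objective $o:\mathcal A^{\mathcal X}\to\mathbb R$, it returns an exact maximizer in $\Pi$. This includes CSC, with or without constraints.

**Level-wise oracle.** Given $o(f)=\sum_h o_h(f)$, where $o_h$ is any function of the restriction of $f$ to level $h$, it returns an exact maximizer in $\mathcal G$, $\mathcal F$ or $\Phi$. This includes LS, and empirical risk minimization with any loss on single observations.

**Convex oracle with precision $\eta$.** The input is a closed convex set $C\subset[0,1]^{\mathcal X}$ and a continuous concave objective $o$. The oracle returns some $\hat g\in\mathcal G$ for which there is a $\tilde g\in C$ with
$$\|\hat g-\tilde g\|_\infty\le\eta\qquad\text{and}\qquad o(\tilde g)\ge o(g)\ \text{ for all } g\in\mathcal G\cap C.$$
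If $\mathcal G\cap C$ is empty, it may report infeasibility instead. The same oracle is available for $\mathcal F$. It implements LP with tolerance $\eta$ times the largest $\ell_1$ norm of a coefficient vector.

Fix any encoding of these queries as bit strings. A learner has *budget* $T$ if it uses at most $T$ episodes and at most $T$ queries, each of at most $T$ bits. It receives the full table of every function returned. Its computation is unrestricted, and its output may be any randomized, history-dependent policy.

## 4 No Algorithm is Oracle-Efficient

We first describe the hard process. Set
$$\beta=\sqrt{9/(8K)}\le 3/4,\qquad \rho=1/(4H+4).$$
The hidden state is a pair $(j_h,b_h)\in\{0,\dots,h\}\times[K]$. Here $b_h$ is the correct action, drawn uniformly and afresh at each level, and $j_h$ is the level of the latest *reset*. A reset follows a wrong action or a random slip. Formally, with independent slips $\xi_1,\dots,\xi_{H+1}\sim\mathrm{Ber}(\rho)$,
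$$
j_1=\xi_1,\qquad
j_{h+1}=\begin{cases}j_h&\text{if }a_h=b_h\text{ and }\xi_{h+1}=0,\\ h+1&\text{otherwise.}\end{cases}\tag{1}
$$
The only reward is $r_H\sim\mathrm{Ber}(\beta^{j_{H+1}})$.

Each $\mathcal X_h$ has $N$ elements, for a large $N$. An instance is specified by a decoder $\phi$, and state $s$ emits a uniform element of $\phi^{-1}(s)$. Each function class consists of the true function together with a collection of *decoys* that does not depend on $\phi$.

### 4.1 What is new compared to lower bounds for regression?

The following informal observation motivates the design. Consider the usual combination lock, in which a wrong action leads to an absorbing state of value zero. There, $g^\star(x_{h+1})\le g^\star(x_h)$ on every transition. Also, with constant probability $g^\star$ vanishes on a batch of about $K^{h-1}$ random observations at level $h$, although its mean at level $h+1$ is positive.

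These are all linear constraints. A member of a small class that satisfies them must be nearly zero on most of level $h$, and its positive values at the two levels must occur together. It therefore carries information about the hidden state, and an LP oracle can extract this information without any rewards.

In process (1), the value at each level can instead be perturbed separately. If $\xi_{h+1}=1$, then changing $\xi_h$ affects the optimal values at level $h$ and at no other level. The choice of $\beta$ makes this perturbation comparable to the standard deviation of the value, up to polynomial factors. We show that these two properties defeat convex constraints.

### 4.2 Oracle Complexity with Stochastic Dynamics

**Theorem 1 (Lower bound).** *For all integers $H,K,T\ge2$ and $L\ge1$ there is a finite family of instances, each equipped with realizable classes and the three oracles above at precision $\eta=2^{-L}$, with the following properties.*

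1. *Every instance has $M=K(H+1)$, $V^\star\ge3/4$ and $\log|\mathcal X|=O(H\log K+\log T)$. The classes $\Pi,\mathcal G,\mathcal F,\Phi$ have log-cardinality at most $L\cdot\mathrm{poly}(H,K,\log T)$.*
2. *For every learner with budget $T$, there is an instance on which*
$$\mathbf E\,V^{\hat\pi}\le 10\,T\left(\frac{9}{8K}\right)^{H/2}.$$

*The same holds with an exact convex oracle ($\eta=0$). In that case $\mathcal G$ and $\mathcal F$ are infinite, with pseudo-dimension $\mathrm{poly}(H,K,\log T)$.*

**Corollary 2.** *With stochastic hidden state dynamics, no PAC algorithm is oracle-efficient, even for $K=2$ and $\epsilon=\delta=1/4$.*

Indeed, take $K=2$, $L=H$ and $T=\lfloor(4/3)^H/30\rfloor$. All problem parameters are then polynomial in $H$. For large $H$, an oracle-efficient algorithm stays within budget $T$, and precision $2^{-H}$ meets its tolerances. Its PAC guarantee gives $\mathbf EV^{\hat\pi}\ge3/8$, while Theorem 1 gives at most $1/3$.

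OLIVE solves these instances with polynomially many episodes, so the obstacle is computational. The exponent in Theorem 1 is tight up to a constant factor.

**Proposition 3.** *If $\pi^\star\in\Pi$, then $H$ CSC calls and $O(HK^{2H+2}\epsilon^{-2}\log(2H|\Pi|/\delta))$ episodes with uniformly random roll-ins suffice for PAC learning.*

**Proof sketch of Theorem 1.** Draw $\phi$ at random. Until the learner sees a reward or receives a true function, its observations look independent and uniform. We must therefore answer each query with a decoy.

Given the learner's view, $\pi^\star$ is uniformly random and the decoder labels within any one level are independent. Random decoys then compete with the true functions on policy and level-wise queries.

For convex queries, the separate perturbations let us write the law of the true values as a mixture of product laws whose means have small Gaussian shifts. Conditioning on a likely convex set moves each such mean only slightly, once a few trajectories are set aside. The set is therefore close to a typical Gaussian point, and Gordon's inequality shows that it meets a random affine space of low dimension. Nets of these spaces form the decoys. Appendix A gives the full proof.

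## 5 Toward Efficient RL beyond the Oracle Model

Theorem 1 leaves room for reductions that inspect how the optimization is performed. We give one for solvers in the statistical query model [12].

**Definition.** A *weak SQ solver* for $\mathcal C\subset[0,1]^{\mathcal U}$ is a deterministic algorithm that receives $\eta>0$. It accesses a distribution on $(u,y)\in\mathcal U\times\{\pm1\}$ by submitting circuits $q(u,y)\in[-1,1]$ and receiving $\mathbf Eq$ to within $\tau=\tau(\eta)\le1$. It outputs a circuit $f:\mathcal U\to[-1,1]$. Whenever some $c\in\mathcal C$ has $\mathbf E[y\,c(u)]\ge\eta$, the output must satisfy $\mathbf E[y f(u)]\ge\tau$. The solver is *efficient* if its running time and $1/\tau$ are polynomial in $1/\eta$ and the problem size.

We identify a policy with the function $(x,a)\mapsto\mathbf 1\{\pi(x)=a\}$. The task is then a weak form of CSC for $\Pi$, and a weak form of unconstrained LP for $\mathcal G$.

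The algorithm uses a subroutine $\mathrm{Fit}(\lambda,W)$, described in Appendix B.2. Its inputs are a distribution $\lambda$ on pairs $u=(x,a)$ and a function $W$ on the next level. It samples next observations $z_1,\dots,z_n$, and returns a reward model $\hat r(u)\in[0,1]$ and transition weights $p_l(u)\ge0$ with $\sum_lp_l(u)\le1$. The parameters $\kappa,\Lambda,N_{\rm ph},N_{\rm rd}$ are set in Appendix B.3.

**Algorithm 1.** For each $h$, start a list $\mathcal D_h$ with the law of $x_h$ under uniformly random actions. Then run $N_{\rm ph}$ phases of the following form.

1. Let $D_h$ be the uniform mixture of $\mathcal D_h$, and set $U_h\equiv1$ on $\mathcal X_h\times\mathcal A$.
2. Repeat for $N_{\rm rd}$ rounds:
   - Let $\pi$ be greedy for $U$, and let $d_h^\pi$ be the law of $(x_h,a_h)$ under $\pi$. Set $W_h=\max_aU_h(\cdot,a)$ and $W_{H+1}=0$.
   - For each $h$, call $\mathrm{Fit}(\lambda_h,W_{h+1})$ with $\lambda_h=(1-\kappa)d_h^\pi+\kappa\,D_h\otimes\mathrm{Unif}(\mathcal A)$, and define
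   $$U_h'(u)=\hat r(u)+1-\sum_l\min\{p_l(u),\Lambda/n\}\,\big(1-W_{h+1}(z_l)\big).\tag{2}$$
   - Replace each $U_h$ by $\min\{U_h,U_h'\}$.
3. For every $\lambda_h$ used in the phase with $h<H$, append the law of its next observation to $\mathcal D_{h+1}$.

Finally, evaluate all the greedy policies by Monte Carlo and return the best.

**Theorem 4.** *Suppose that $\pi^\star\in\Pi$ and $g^\star\in\mathcal G$, and that both classes have efficient weak SQ solvers. For arbitrary stochastic hidden state dynamics, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\delta$. Its episode count and number of arithmetic operations are polynomial in $M,K,H,1/\epsilon,1/\delta$ and the solvers' problem size.*

No decoder class, completeness condition or resets are needed. The hypothesis on the solvers is restrictive, however. By Lemma 8, it makes the classes approximately linear on every distribution, with features that may depend on the distribution.

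## 6 Conclusion

With stochastic hidden state dynamics, the worst-case cost of reducing RL to CSC, LP and LS is $K^{\Theta(H)}$. An efficient general method must use something beyond these black boxes, such as optimization over pairs of observations, resets, or the internal queries of a solver. We have not determined the constant in the exponent, or whether the lower bound holds with a constant number of hidden states. Our classes are unstructured, so Theorem 1 does not assert hardness for any particular architecture.

## References

[1] N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. Contextual decision processes with low Bellman rank are PAC-learnable. ICML, 2017.

[2] C. Dann, N. Jiang, A. Krishnamurthy, A. Agarwal, J. Langford, R. Schapire. On oracle-efficient PAC RL with rich observations. NeurIPS, 2018.

[3] S. Du, A. Krishnamurthy, N. Jiang, A. Agarwal, M. Dudík, J. Langford. Provably efficient RL with rich observations via latent state decoding. ICML, 2019.

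[4] D. Misra, M. Henaff, A. Krishnamurthy, J. Langford. Kinematic state abstraction and provably efficient rich-observation reinforcement learning. ICML, 2020.

[5] Z. Mhammedi, D. Foster, A. Rakhlin. Representation learning with multi-step inverse kinematics. ICML, 2023.

[6] D. Rohatgi, D. Foster. Necessary and sufficient oracles: Toward a computational taxonomy for reinforcement learning. arXiv:2502.08632.

[7] R. Huang, J. Cheng. Near-optimal PAC learning for low-rank MDPs. arXiv:2612.28975.

[8] Z. Mhammedi, D. Foster, A. Rakhlin. The power of resets in online reinforcement learning. arXiv:2404.15417.

[9] N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction. arXiv:2404.03774.

[10] E. Hazan, T. Koren. The computational power of optimization in online learning. STOC, 2016.

[11] D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gap in reinforcement learning. COLT, 2022.

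[12] M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.

[13] A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.

[14] V. Feldman. A complete characterization of statistical query learning with applications to evolvability. arXiv:1002.3183.

[15] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. arXiv:1405.5268.

[16] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.

[17] T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.

[18] A. Krishnamurthy, G. Li, A. Sekhari. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.

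[19] A. Strehl, L. Li, E. Wiewiora, J. Langford, M. Littman. PAC model-free reinforcement learning. ICML, 2006.

[20] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Geometric Aspects of Functional Analysis, 1988.

[21] M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. SIAM J. Computing, 2016.

[22] J. A. Bagnell, S. Kakade, J. Schneider, A. Ng. Policy search by dynamic programming. NeurIPS, 2004.

## Appendix A. Analysis of the Lower Bound

### A.1 Properties of the Process

Let $v_h(j)$ be the value of always playing the correct action from level $h$, given $j_h=j$. Then
$$v_{H+1}(j)=\beta^j,\qquad v_h(j)=(1-\rho)v_{h+1}(j)+\rho\,v_{h+1}(h+1).$$
By induction, $v_h(j)-v_h(j')=(1-\rho)^{H+1-h}(\beta^j-\beta^{j'})$. So $v_h$ is decreasing, and playing the correct action is optimal. In particular, $V^\star\ge(1-\rho)^{H+1}\ge3/4$.

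For $x\in\mathcal X_h$ with $\phi(x)=(j,b)$, define
$$Z_\phi(x,a)=\mathbf 1\{a=b\}\,(\beta^{j-h}-\beta).$$
Put $c_h=v_{h+1}(h+1)$ and $c_h'=(1-\rho)^{H+1-h}\beta^h$. The optimal functions of instance $\phi$ are
$$\pi_\phi(x)=b,\qquad Q_\phi(x,a)=c_h+c_h'Z_\phi(x,a),\qquad g_\phi(x)=c_h+c_h'\sum_aZ_\phi(x,a).\tag{3}$$
Thus $Q_\phi$ and $g_\phi$ are images of $Z_\phi$ under affine maps that do not depend on $\phi$.

For a fixed action sequence, the hidden trajectory is a function of $\omega=(\xi_{1:H+1},b_{1:H})$. Write $Z_{h,a}(\omega)=\mathbf 1\{a=b_h\}(\beta^{j_h-h}-\beta)$.

**Lemma 5.** *For every fixed action sequence, the following hold.*

*(a) The law $\mu_h$ of $(j_h,b_h)$ does not depend on the actions. It gives every state mass at least $\mu_{\min}=\rho K^{-H}/2$.*

*(b) $\mathbf EZ_{h,a}^2\le9K$ and $\mathbf Er_H\le4\beta^H$.*

*(c) There are functions $\ell_{h,a}(\omega)$ with $|\ell_{h,a}|\le4K^2/\rho^2$, $\mathbf E\ell_{h,a}=0$, and $\mathbf E[\ell_{h,a}Z_{h',a'}]=\mathbf 1\{(h,a)=(h',a')\}$.*

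*Proof.* (a) The events $\{a_h=b_h\}$ are independent with probability $1/K$, and $b_h$ is independent of $j_h$. To reach $(j,b)$ it suffices to slip at level $j$ (if $j\ge1$), avoid later slips, and have prescribed values for at most $H$ of the variables $b_i$.

(b) The event $j_h=h-t$ requires at least $t-1$ correct actions. Hence for $h\le H+1$,
$$\mathbf E\beta^{2(j_h-h)}\le\sum_{t\ge0}K^{1-t}(8K/9)^t=9K.$$
This bounds $\mathbf EZ_{h,a}^2$. By Cauchy–Schwarz, $\mathbf Er_H\le3\sqrt K\beta^{H+1}\le4\beta^H$.

(c) Let $\tilde\ell=(\rho-\xi_h)\,\mathbf 1\{b_h=a\}\,\xi_{h+1}$, which has mean zero. For $h'<h$, the variable $Z_{h',a'}$ does not depend on $\xi_h$. For $h'>h$, the product $\xi_{h+1}Z_{h',a'}$ does not depend on $\xi_h$. In both cases $\mathbf E[\tilde\ell Z_{h',a'}]=0$. For $h'=h$ and $a'\ne a$, the product is identically zero. Finally,
$$\mathbf E[\tilde\ell Z_{h,a}]=\frac{\rho^2(1-\rho)}{K}\Big(\mathbf E[\beta^{j_h-h}\mid\xi_h=0]-1\Big)\ge\frac{\rho^2(1-\rho)}{K}\cdot\frac{\beta^{-1}-1}{K}\ge\frac{\rho^2}{4K^2}.$$
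Divide $\tilde\ell$ by this expectation. ∎

### A.2 Convex Sets and Random Affine Spaces

We use two standard facts. First, if $F$ is 1-Lipschitz and $\gamma$ is standard Gaussian, then $\mathbf P(F(\gamma)\le\mathbf EF-s)\le e^{-s^2/2}$ for $s\ge0$. Second, Gordon's inequality [20] gives, for a nonempty closed set $\mathcal N$ of unit vectors in $\mathbb R^n$ and an $n\times d$ standard Gaussian matrix $A$,
$$\mathbf E\min_{w\in\mathcal N}\|A^\top w\|_2\ge\sqrt{d-1}-\mathbf E\max_{w\in\mathcal N}\langle w,\gamma\rangle.\tag{4}$$
We write $\mathbb R^S$ for the vectors supported on a set $S$ of coordinates.

**Lemma 6.** *Let the coordinates of a random vector $Y\in\mathbb R^n$ be partitioned into blocks of size at most $m$. Suppose that block $i$ is a function of $\omega_i$, where the $\omega_i$ are independent and take finitely many values. For each coordinate $u$ in block $i$, suppose that $\mathbf EY_u^2\le v$ and that some function $\ell_u(\omega_i)$ satisfies*
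$$|\ell_u|\le B,\qquad\mathbf E\ell_u=0,\qquad\mathbf E[\ell_uY_{u'}]=\mathbf 1\{u=u'\}\ \text{ for all $u'$ in block $i$.}$$
*Let $\theta\in(0,1)$ and $k=\lceil\log_2(2/\theta)\rceil$. There is an integer $d=\mathrm{poly}(m,v,B,k,\log n)$, depending only on these parameters, with the following property. For every convex $C$ with $\mathbf P(Y\in C)\ge\theta$, there is a set $S$ of at most $mk$ coordinates such that*
$$\mathbf P_A\Big(\big(\mathbf EY+\mathrm{range}(A)+\mathbb R^S\big)\cap C\ne\emptyset\Big)\ge\tfrac12,$$
*where $A$ is an $n\times d$ standard Gaussian matrix.*

*Proof.* Replace $C$ by the convex hull of the values of $Y$ that it contains, so that $C$ is compact. Put $\bar y=\mathbf EY$, $t=\sqrt{2\ln(4n)}$ and $\sigma=1/(2mBt)$.

*Step 1: a mixture with Gaussian means.* For $\gamma\in[-t,t]^n$, let $P^\gamma$ be the product law under which $\omega_i$ has density
$$1+\sigma\sum_{u\in\text{block }i}\gamma_u\ell_u(\omega_i)\in[1/2,\,3/2]$$
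relative to its original law. Under $P^\gamma$, the mean of $Y$ is $\bar y+\sigma\gamma$, and its second moments are at most $3v/2$.

A standard Gaussian lies in $[-t,t]^n$ with probability at least $1/2$. Conditioned on this event, its coordinates are independent and centered, so the average of $P^\gamma$ is the original law. Therefore the set of $\gamma$ in the box with $P^\gamma(Y\in C)\ge\theta/2$ has Gaussian measure at least $\theta/4$.

*Step 2: fixing a few blocks.* Take such a $\gamma$ and write $Q=P^\gamma$. We use a density increment argument of the kind in [21]. Choose a largest set $I$ of blocks for which some value $\omega_I$ satisfies
$$Q(Y\in C\mid\omega_I)\ge2^{|I|}\theta/2.$$
The empty set qualifies, and necessarily $|I|\le k$. Let $Q'=Q(\cdot\mid\omega_I,\,Y\in C)$. For $i\notin I$, let $f_i$ be the density of the marginal $Q_i'$ relative to $Q_i$. Maximality of $I$ gives
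$$f_i(\omega_i)=\frac{Q(Y\in C\mid\omega_I,\omega_i)}{Q(Y\in C\mid\omega_I)}\le2.$$
On $[0,2]$ we have $(f-1)^2\le4(f\ln f-f+1)$. Relative entropy to a product measure is superadditive, so
$$\sum_{i\notin I}\mathbf E_Q(f_i-1)^2\le4\sum_{i\notin I}\mathrm{KL}(Q_i'\|Q_i)\le4\,\mathrm{KL}\big(Q'\,\|\,Q(\cdot\mid\omega_I)\big)\le4\ln\frac2\theta\le4k.$$

By convexity, $c=\mathbf E_{Q'}Y$ lies in $C$. For $u$ in a block $i\notin I$, we have $c_u-\bar y_u-\sigma\gamma_u=\mathbf E_Q[(f_i-1)Y_u]$. Let $S_I$ be the set of coordinates in the blocks $I$. Cauchy–Schwarz gives
$$\sum_{u\notin S_I}(c_u-\bar y_u-\sigma\gamma_u)^2\le m\cdot\frac{3v}2\cdot4k=6mvk.$$

*Step 3: a single exceptional set.* There are at most $(n+1)^k$ choices of $I$. Hence for one set $S=S_I$, the 1-Lipschitz function
$$F(\gamma)=\mathrm{dist}\big(\gamma,\ (C-\bar y)/\sigma+\mathbb R^S\big)$$
is at most $\sqrt{6mvk}/\sigma$ with Gaussian probability at least $\theta/(4(n+1)^k)$. By Gaussian concentration,
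$$\mathbf EF\le R:=\frac{\sqrt{6mvk}}\sigma+\sqrt{2\ln\frac{4(n+1)^k}\theta}.$$

*Step 4: separation.* Let $\mathcal N$ be the set of unit vectors $w$ that vanish on $S$ and satisfy $\langle w,c-\bar y\rangle\le0$ for all $c\in C$. If $\bar y+\mathrm{range}(A)+\mathbb R^S$ misses $C$, a separating hyperplane gives some $w\in\mathcal N$ with $A^\top w=0$. If $\mathcal N$ is empty, we are done.

Otherwise, every $w\in\mathcal N$ satisfies $\langle w,\gamma\rangle\le F(\gamma)$. Take $d=\lceil(R+2)^2\rceil+1$. Then (4) gives $\mathbf E\min_{w\in\mathcal N}\|A^\top w\|_2\ge2$. This minimum is a 1-Lipschitz function of $A$, so it vanishes with probability at most $e^{-2}<1/2$. ∎

### A.3 Construction of the Decoys

Set
$$\theta=\beta^H,\qquad\alpha=\theta/H,\qquad N=\left\lceil\frac{H(T+1)^2}{\theta}+\frac{HM}{\theta\alpha^2\mu_{\min}}\right\rceil.$$
Then $\log N=O(H\log K+\log T)$. Let $\Omega$ be the set of all decoders, so $|\Omega|\le M^{HN}$.

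A *layout* $\Xi$ is a list of sequences $(x_1,a_1,\dots,x_H,a_H)$ in which no observation occurs twice. It defines a law $P_\Xi$ on $\Omega$ as follows. For each sequence, draw an independent $\omega$, run (1) with the listed actions, and label the listed observations with the resulting states. Label every other $x\in\mathcal X_h$ by the level-$h$ state of its own independent run, using any fixed actions. We write $P_0$ for the law given by the empty layout, under which all labels are independent.

By Lemma 5, every $P_\Xi$ has three properties.

- **(P1)** For each $h$, the labels on $\mathcal X_h$ are i.i.d. with law $\mu_h$.
- **(P2)** The policy $\pi_\phi$ is uniform on $\mathcal A^{\mathcal X}$.
- **(P3)** The vector $Z_\phi$ satisfies the hypotheses of Lemma 6 with $n=HNK$, $m=HK$, $v=9K$ and $B=4K^2/\rho^2$. Its mean $\bar z$ does not depend on $\Xi$.

Given decoy classes $\Pi_0,\mathcal G_0,\mathcal F_0,\Phi_0$, the classes of instance $\phi$ are obtained by adding $\pi_\phi,g_\phi,Q_\phi,\phi$ respectively.

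Each query has a *decoy answer*, which does not depend on $\phi$. For a policy or level-wise query, it is the best decoy. For a convex query $(o,C)$, define the score of a decoy $g$ as
$$\max\{o(\tilde g):\tilde g\in C,\ \|\tilde g-g\|_\infty\le\eta\},$$
with value $-\infty$ if the set is empty. The decoy answer is a decoy of highest score, or "infeasible" if all scores are $-\infty$. Ties are broken by a fixed rule.

The decoy answer is valid for instance $\phi$ unless the true function is feasible and its objective strictly exceeds the best decoy value or score. We then say that the query *exposes* $\phi$. In that case the true function is itself a valid answer. The oracles of instance $\phi$ return the true function on exposing queries and the decoy answer on all others.

**Lemma 7.** *There are decoy classes satisfying the size bounds of Theorem 1 such that, for every layout $\Xi$ and every query of at most $T$ bits, the query exposes $\phi\sim P_\Xi$ with probability at most $\theta$.*

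*Proof.* Take $d$ and $k$ from Lemma 6, with the parameters in (P3). Draw $J$ independent pairs $(\phi_i,A_i)$, where $\phi_i\sim P_0$ and $A_i$ is an $n\times d$ standard Gaussian matrix. Each query imposes requirements on these draws.

*Policy queries.* Let $t$ be the largest number with $P_0(o(\pi_\phi)\ge t)\ge\theta$. We require some $i$ with $o(\pi_{\phi_i})\ge t$. One draw succeeds with probability at least $\theta$. By (P2), $P_\Xi(o(\pi_\phi)>t)<\theta$ for every $\Xi$.

*Level-wise queries.* By (3), we may regard $o_h$ as a function of the labels on $\mathcal X_h$. Let $t_h$ be the largest number with $P_0(o_h\ge t_h)\ge\theta/H$. We require some $i$ with $o_h(\phi_i)\ge t_h$ for all $h$. Levels are independent under $P_0$, so one draw succeeds with probability at least $(\theta/H)^H$. By (P1) and a union bound, $P_\Xi(o>\sum_ht_h)<\theta$.

*Convex queries.* We treat $\mathcal G$; the argument for $\mathcal F$ is identical. Let $g[z]$ be the affine map in (3). For each $\phi'\in\Omega$, the set
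$$C_{\phi'}=\{z\in\mathbb R^n:\ g[z]\in C,\ o(g[z])\ge o(g_{\phi'})\}$$
is convex. Call it *heavy* if $P_\Xi(Z_\phi\in C_{\phi'})\ge\theta$ for some layout $\Xi$. We require every heavy set to meet one of the spaces
$$E_{i,S}=\bar z+\mathrm{range}(A_i)+\mathbb R^S,\qquad i\le J,\ |S|\le mk.$$
By Lemma 6, one draw succeeds for a given heavy set with probability at least $1/2$.

There are at most $2^{T+1}|\Omega|$ requirements in total. With $J=\lceil(H/\theta)^H\ln(2^{T+2}|\Omega|)\rceil$, a union bound shows that some outcome meets them all. Fix this outcome, and note that $\log J=\mathrm{poly}(H,\log K,\log T)$.

Put $\pi_{\phi_i},g_{\phi_i},Q_{\phi_i},\phi_i$ into the respective decoy classes. This proves the claim for policy and level-wise queries, and adding more decoys preserves it. Next add to $\mathcal G_0$ an $\eta$-net in $\ell_\infty$ of each piece $g[E_{i,S}]\cap[0,1]^{\mathcal X}$, and do the same for $\mathcal F_0$.

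There are at most $J(n+1)^{mk}$ pieces, each of affine dimension at most $D=d+mk$. By the usual volume bound, each net needs at most $(3/\eta)^D$ points, which gives the stated cardinalities. For $\eta=0$, keep the pieces whole. By Sauer's lemma, a union of $r$ classes of pseudo-dimension at most $D$ has pseudo-dimension $O(D+\log r)$.

Finally, suppose that a convex query exposes a set of decoders of $P_\Xi$-mass at least $\theta$. Choose $\phi'$ in this set with the smallest $o(g_{\phi'})$. Then $C_{\phi'}$ is heavy, so it meets some $E_{i,S}$. Hence some decoy has score at least $o(g_{\phi'})$, which contradicts the exposure of $\phi'$. ∎

### A.4 Proof of Theorem 1

Call $\phi$ *balanced* if $|\phi^{-1}(s)|$ lies within $(1\pm\alpha)N\mu_h(s)$ for all $h$ and $s\in\mathcal S_h$. Our family consists of the balanced instances, and part 1 of the theorem has already been checked. By (P1) and Chebyshev's inequality, for every layout,
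$$P_\Xi(\phi\text{ is not balanced})\le\frac{HM}{\alpha^2N\mu_{\min}}\le\theta.$$

We may assume that the learner uses exactly $T$ episodes. Append one more episode in which its output policy is run, and put $T'=T+1$. Fix all random coins of the learner and of its output policy.

For an array of observations $\mathbf x=(x_h^i)_{i\le T',\,h\le H}$, define the *idle run* by showing the learner these observations, zero rewards and decoy answers. This run determines all actions and queries as functions of $\mathbf x$. If the entries of $\mathbf x$ are distinct, it also determines a layout $\Xi(\mathbf x)$. Call $(\mathbf x,\phi)$ *good* if the entries are distinct, $\phi$ is balanced, and no query of the idle run exposes $\phi$.

Let $p_i(\phi)$ be the probability that the hidden chain follows $\phi(x_1^i),\dots,\phi(x_H^i)$ under the $i$th action sequence. Let $\bar r_i(\phi)$ be the mean reward at its final state and action. For a good pair, the real run on instance $\phi$ agrees with the idle run as long as the observations follow $\mathbf x$ and the rewards are zero. Therefore
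$$\mathbf P(\mathbf x,\text{ no reward}\mid\phi)=\prod_i\frac{p_i(\phi)\,(1-\bar r_i(\phi))}{\prod_h|\phi^{-1}(\phi(x_h^i))|}.$$
On the other hand, by definition,
$$P_{\Xi(\mathbf x)}(\phi)=P_0(\phi)\prod_i\frac{p_i(\phi)}{\prod_h\mu_h(\phi(x_h^i))}.$$
Since $\phi$ is balanced, these identities give
$$P_0(\phi)\,\mathbf P(\mathbf x,\text{ no reward}\mid\phi)\ge(1+\alpha)^{-HT'}\,N^{-HT'}P_{\Xi(\mathbf x)}(\phi)\prod_i(1-\bar r_i(\phi)).\tag{5}$$

We sum (5) over good pairs. The weight $N^{-HT'}P_{\Xi(\mathbf x)}(\phi)$ corresponds to drawing $\mathbf x$ uniformly and then drawing $\phi\sim P_{\Xi(\mathbf x)}$. Under this experiment:

- A repeated observation has probability at most $HT'^2/N\le\theta$.
- An unbalanced decoder has probability at most $\theta$.
- Given $\mathbf x$, the queries are fixed. By Lemma 7, one of them exposes $\phi$ with probability at most $T\theta$.
- Given $\mathbf x$, the actions are fixed. By Lemma 5(b), $\mathbf E\sum_i\bar r_i(\phi)\le4T'\theta$.

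Also $(1+\alpha)^{-HT'}\ge1-T'\theta$. Altogether,
$$\sum_{\phi\text{ balanced}}P_0(\phi)\,\mathbf P(\text{no reward}\mid\phi)\ge1-(6T+7)\theta\ge1-10T\theta.$$
This remains true after averaging over the coins. So on some balanced instance, a reward occurs with probability at most $10T\beta^H$. The probability of a reward in the last episode is $\mathbf EV^{\hat\pi}$, which proves the theorem. ∎

### A.5 Proof of Proposition 3

We run policy search by dynamic programming [22]. For $h=H,\dots,1$, choose $a_{1:h}$ uniformly, roll out with $\hat\pi_{h+1:H}$, and obtain $\hat\pi_h$ by importance-weighted CSC. Let $\mathbf E_h$ denote expectation over $x_h$ under uniform actions, and let $Q^{\hat\pi}$ and $g^{\hat\pi}$ be the value functions of $\hat\pi$. With the stated sample size, Hoeffding's inequality gives, with probability at least $1-\delta$ and for all $h$,
$$\mathbf E_h\big[Q^{\hat\pi}(x,\pi^\star(x))-Q^{\hat\pi}(x,\hat\pi_h(x))\big]\le\epsilon K^{-H}.$$
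Put $e_h=\mathbf E_h[g^\star-g^{\hat\pi}]$. The integrand is nonnegative, and a uniform action equals $\pi^\star(x)$ with probability $1/K$. Hence $e_h\le\epsilon K^{-H}+Ke_{h+1}$. Since $e_{H+1}=0$, we get $e_1\le\epsilon$. ∎

## Appendix B. Analysis of Algorithm 1

We add a terminal observation at level $H+1$, on which all value functions vanish.

### B.1 Features from Statistical Queries

The following lemma is a version of the duality arguments in [13, 14, 15].

**Lemma 8.** *Suppose that $\mathcal C$ has an efficient weak SQ solver. Given $\eta$ and samples from a distribution $D$ on $\mathcal U$, one can compute in polynomial time a list $\Psi$ of functions into $[-1,1]$ with the following property, except with any prescribed inverse polynomial probability. Every $c\in\mathcal C$ is within $\eta$ in $L_1(D)$ of a combination $\sum_{\psi\in\Psi}w_\psi\psi$ with $\|w\|_1\le B(\eta):=2/\tau(\eta)$.*

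*Proof.* Run the solver. Write each query as $q_0(u)+yq_1(u)$, and answer it with an estimate of $\mathbf E_Dq_0$ accurate to $\tau/2$, using fresh samples. Let $\Psi$ contain all the functions $q_1$ and the output $f$. If the solver exceeds its time bound, stop it and take $f=0$.

Suppose that $\bar y:\mathcal U\to[-1,1]$ has $\mathbf E_D[\bar yc]\ge\eta$. We claim that $\max_\psi|\mathbf E_D[\bar y\psi]|\ge\tau/2$. Otherwise all answers would be valid for labels with conditional mean $\bar y$, which would force $\mathbf E_D[\bar yf]\ge\tau$, a contradiction. By the minimax theorem,
$$\min_{\|w\|_1\le B(\eta)}\mathbf E_D\Big|c-\sum_\psi w_\psi\psi\Big|=\sup_{\bar y}\Big(\mathbf E_D[\bar yc]-B(\eta)\max_\psi|\mathbf E_D[\bar y\psi]|\Big)\le\eta.\qquad∎$$

### B.2 Model Fitting

Let $u=(x,a)\sim\lambda$, let $(r,x')$ be the resulting reward and next observation, and let $\nu$ be the law of $x'$. Write
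$$\bar r(u)=\mathbf E[r\mid u],\qquad Pf(u)=\mathbf E[f(x')\mid u],\qquad\hat Pf(u)=\sum_lp_l(u)f(z_l).$$
Define $\iota(u)=\mathbf 1\{a=\pi^\star(x)\}$ and $\Delta=\bar r+Pg^\star-\hat r-\hat Pg^\star$, so that $|\Delta|\le2$.

**Lemma 9.** *Let $\zeta,\delta_0\in(0,1)$ and $R=4(1+M/\delta_0)$. For $W$ with values in $[0,1]$, there is a polynomial-time procedure $\mathrm{Fit}(\lambda,W)$ that draws $z_1,\dots,z_n$ i.i.d. from $\nu$ and, with probability at least $1-5\delta_0$, returns a model satisfying*

*(a) $\mathbf E_\lambda[n\|p(u)\|_2^2]\le R$;*

*(b) $\mathbf E_\lambda[\hat r+1-\hat P(1-W)-r-W(x')]\le\zeta$;*

*(c) $\mathbf E_\lambda[\iota|\Delta|]\le\zeta$.*

The bound $R$ does not depend on $\zeta$. Since $(p-c)_+\le p^2/c$, part (a) implies that for every $\Lambda>0$,
$$\mathbf E_\lambda\sum_l(p_l-\Lambda/n)_+\le R/\Lambda.\tag{6}$$

*Proof.* Put $\Lambda_1=4R/\zeta^2$ and $\eta_1=\zeta^2\delta_0/(24(2+\Lambda_1))$. Writing $B_i=B(\eta_i)\ge1$ for the relevant solver, set
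$$\eta_2=\eta_1/B_1,\qquad\eta_3=\eta_2/B_2,\qquad\tau_0=\eta_3/B_3.$$
All of these are inverse polynomial. Use Lemma 8, with total failure probability $\delta_0$, to obtain

- $\Psi_1$ for $\mathcal G$ under $\nu$, with accuracy $\eta_1$;
- $\Psi_2$ for $\mathcal G$ under the $x$-marginal of $\lambda$, with accuracy $\eta_2$;
- $\Psi_3$ for $\Pi$ under $\lambda$, with accuracy $\eta_3$.

Let $\tilde g$ be the resulting approximation of $g^\star$ from $\Psi_1$, and let $\Psi_1'=\Psi_1\cup\{1-W\}$. Now draw the points $z_l$.

*A reference model.* For $z$ emitted by state $s'$, and $x$ emitted by state $s$, let $w(u,z)=\Gamma(s'\mid s,a)/\nu(s')$. This is the density of $x'$ given $u$, relative to $\nu$. It satisfies
$$\mathbf E_uw(u,z)=1,\qquad\mathbf E_{u\sim\lambda,\,z\sim\nu}\,w^2=\sum_{s':\,\nu(s')>0}\frac{\mathbf E_\lambda\Gamma(s'\mid s,a)^2}{\nu(s')}\le M.$$
Define $q_l(u)=w(u,z_l)/n$ and $p^\circ=q/\max\{1,\sum_lq_l\}$, with associated operator $P^\circ$. For $|f|\le1$, the sum $\sum_lq_lf(z_l)$ estimates $Pf$ with mean square error at most $M/n$, averaged over $u$ and the $z_l$. Applying this also to $f=1$ gives $\mathbf E|P^\circ f-Pf|\le2\sqrt{M/n}$.

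Take $n\ge M(16|\Psi_1'|/(\tau_0\delta_0))^2$. By Markov's inequality, except with probability $3\delta_0$,
$$\mathbf E_\lambda[n\|p^\circ\|_2^2]\le\frac M{\delta_0},\qquad\max_{f\in\Psi_1'}\mathbf E_\lambda|P^\circ f-Pf|\le\frac{\tau_0}8,\qquad\frac1n\sum_l|g^\star-\tilde g|(z_l)\le\frac{\eta_1}{\delta_0}.\tag{7}$$

*The procedure.* For the current model, put $\chi_l=\min\{np_l/\Lambda_1,1\}$. Let $\mathcal T$ consist of the constant $1$ and all products $\psi\chi$ with $\psi\in\Psi_3$ and $\chi\in\Psi_2\cup\{\hat r,\chi_1,\dots,\chi_n\}$. We seek a model such that, for all $t\in\mathcal T$, $f\in\Psi_1'$ and $l\le n$,
$$|\mathbf E_\lambda[t(\hat r-r)]|\le\tau_0,\qquad|\mathbf E_\lambda[t(\hat Pf-f(x'))]|\le\tau_0,\qquad\mathbf E_\lambda[np_l]\le3.\tag{8}$$

Give models the Hilbert norm $\|(\hat r,p)\|^2=\mathbf E_\lambda[\hat r^2+n\|p\|_2^2]$. With $t$ held fixed, the three expectations in (8) are affine in the model. Their gradients are $(t,0)$, $(0,(tf(z_l)/n)_l)$ and $(0,e_l)$, where $e_l$ is a coordinate vector. Each has squared norm at most $n$. At the reference model $(\bar r,p^\circ)$, the three expectations have absolute value at most $0$, $\tau_0/8$ and $1$.

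Start from the zero model. In each step, estimate all the expectations to within $\tau_0/8$ from fresh samples, with total failure probability $\delta_0$ over all steps. Stop if the estimates of the first two kinds are at most $\tau_0/2$ in absolute value and those of the third kind are at most $2$. In that case (8) holds.

Otherwise we have a signed gradient $\nabla$ with $\langle(\hat r,p)-(\bar r,p^\circ),\nabla\rangle\ge\tau_0/4$. Subtract $\tau_0\nabla/(4n)$ and project pointwise onto $[0,1]\times\{p\ge0,\ \sum_lp_l\le1\}$. The squared distance to the reference model falls by at least $\tau_0^2/(16n)$. It starts at no more than $R/4$, so we may cap the procedure at $4nR/\tau_0^2$ updates. By the triangle inequality every iterate has squared norm at most $R$, which proves (a). Taking $t=1$ and $f=1-W$ in (8) proves (b).

*Proof of (c).* Define $\tilde\Delta$ like $\Delta$, with $\tilde g$ in place of $g^\star$. Then $|\tilde\Delta|\le3B_1$. By (7) and (8),
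$$\mathbf E_\lambda|\Delta-\tilde\Delta|\le\eta_1+3\eta_1/\delta_0,\qquad|\mathbf E_\lambda[t\tilde\Delta]|\le2B_1\tau_0\ \text{ for all }t\in\mathcal T.$$
Approximating $\iota$ from $\Psi_3$ gives, for every $\chi$ in the definition of $\mathcal T$,
$$|\mathbf E_\lambda[\iota\chi\tilde\Delta]|\le2B_3B_1\tau_0+3B_1\eta_3=5B_1\eta_3.$$
Approximating $g^\star(x)$ from $\Psi_2$ then gives
$$|\mathbf E_\lambda[\iota\,g^\star(x)\tilde\Delta]|\le5B_2B_1\eta_3+3B_1\eta_2=8\eta_1.$$
Hence $|\mathbf E_\lambda[\iota\chi\Delta]|\le12\eta_1/\delta_0$ for every $\chi\in\{g^\star(x),\hat r,\chi_1,\dots,\chi_n\}$.

When $\iota=1$, the Bellman equation yields
$$\Delta=g^\star(x)-\hat r-\frac{\Lambda_1}n\sum_l\chi_l\,g^\star(z_l)-\sum_l(p_l-\Lambda_1/n)_+\,g^\star(z_l).$$
Multiplying by $\iota\Delta$, taking expectations and using (6), we obtain
$$\mathbf E_\lambda[\iota\Delta^2]\le(2+\Lambda_1)\frac{12\eta_1}{\delta_0}+\frac{2R}{\Lambda_1}=\zeta^2.$$
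Jensen's inequality gives (c). ∎

### B.3 Proof of Theorem 4

Assume $\epsilon,\delta\in(0,1)$, and set
$$\kappa=\frac\epsilon{14H},\qquad N_{\rm rd}=\Big\lceil\frac{MK}\kappa\Big\rceil,\qquad N_{\rm ph}=\Big\lfloor HM\log_2\frac2\zeta\Big\rfloor+1,$$
$$\delta_0=\frac\delta{12HN_{\rm ph}N_{\rm rd}},\qquad\Lambda=\frac R\kappa,\qquad\zeta'=\Big(\frac{4KN_{\rm ph}N_{\rm rd}^2}\kappa+M\Big)\zeta.$$
Choose $\zeta\le\kappa$ so that $2\Lambda\zeta'/\delta_0\le\kappa$. The left side is $\zeta$ times a polynomial in the problem parameters and $\log(1/\zeta)$, so an inverse polynomial $\zeta$ suffices.

Within a phase, we use superscripts for rounds. Define
$$\mathrm{err}_h^i(x)=\min\Big\{1,\ \sum_{i'<i}\big|\Delta_h^{i'}(x,\pi^\star(x))\big|\Big\},\qquad\mathrm{err}_{H+1}^i=0.$$
These functions are fixed before round $i$. By Markov's inequality, the points drawn by the level-$h$ call in round $i$ satisfy
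$$\frac1n\sum_l\mathrm{err}_{h+1}^i(z_l)\le\frac{\mathbf E_\nu\,\mathrm{err}_{h+1}^i}{\delta_0}\tag{9}$$
except with probability $\delta_0$. So with probability at least $1-\delta/2$, every call satisfies both Lemma 9 and (9). We work on this event.

*Some phase is stable.* For $s\in\mathcal S_h$, let $m(s)$ be the largest mass of $s$ among the distributions in $\mathcal D_h$ at the start of a phase. Call the phase *stable* if every distribution $\nu$ that it appends satisfies $\nu(s)\le2m(s)+\zeta$ for all $s$. After an unstable phase, some quantity $m(s)+\zeta\in[\zeta,2]$ has doubled. By the choice of $N_{\rm ph}$, a stable phase exists. Fix one.

*Optimism.* Lemma 9(c) and the definition of $\lambda_h$ give $\mathbf E_{D_h}\mathrm{err}_h^i\le KN_{\rm rd}\zeta/\kappa$. All the observation laws involved are mixtures of the emission distributions, and $|\mathcal D_h|\le2N_{\rm ph}N_{\rm rd}$. Stability therefore gives
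$$\mathbf E_\nu\,\mathrm{err}_h^i\le4N_{\rm ph}N_{\rm rd}\,\mathbf E_{D_h}\mathrm{err}_h^i+M\zeta\le\zeta'$$
for every level-$h$ distribution $\nu$ appended in the phase. By (9), the clipped weights in (2) assign total error at most $\Lambda\zeta'/\delta_0\le\kappa/2$ to the sampled points, at every $u$.

We claim that for all $i$, $h$ and $x$,
$$g^\star(x)-W_h^i(x)\le\mathrm{err}_h^i(x)+(H+1-h)\kappa/2.\tag{10}$$
This is trivial at level $H+1$. Assume it at level $h+1$, and consider the update (2) made in a round $i'<i$, at $u=(x,\pi^\star(x))$. The clipped weights are at most $p_l$ and sum to at most one. Thus
$$U_h'(u)\ge\hat r+1-\hat P(1-g^\star)-\frac\kappa2-\frac{(H-h)\kappa}2\ge g^\star(x)-|\Delta_h^{i'}(u)|-\frac{(H+1-h)\kappa}2.$$
Now $W_h^i(x)$ is at least the minimum of $1$ and these values over $i'<i$. Also $g^\star-W_h^i\le1$. This proves (10). Since $D_1$ is the initial observation law, every round of the phase satisfies
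$$\mathbf EW_1^i(x_1)\ge V^\star-H\kappa.\tag{11}$$

*Progress.* Lemma 9(b) and (6) give $\mathbf E_{\lambda_h}[U_h'-r-W_{h+1}(x')]\le2\kappa$. The integrand is at least $-2$, so its expectation under the greedy policy $\pi$ is at most $4\kappa/(1-\kappa)\le5\kappa$. Telescoping along $\pi$,
$$\mathbf EW_1(x_1)-V^\pi=\sum_h\mathbf E_\pi[U_h-r_h-W_{h+1}(x_{h+1})]\le5H\kappa+\sum_h\mathbf E_\pi\big[U_h-\min\{U_h,U_h'\}\big].$$
The last sum is at most the decrease during the round of the potential
$$\sum_h\sum_{s\in\mathcal S_h}\sum_a\mathbf E_{x\sim O_s}U_h(x,a)\in[0,HMK].$$
In some round this decrease is at most $HMK/N_{\rm rd}\le H\kappa$. By (11), the policy of that round has $V^\star-V^\pi\le7H\kappa=\epsilon/2$. Evaluating all policies to accuracy $\epsilon/4$, with total failure probability $\delta/2$, gives the PAC guarantee.

*Running time.* There are $HN_{\rm ph}N_{\rm rd}$ calls to Fit. Every distribution used can be sampled with one episode, by resolving its mixture choices before the episode starts. A fitted model is evaluated at $u$ by replaying its polynomially many updates. This needs only feature circuits, the preceding iterate at the same $u$, and stored values at the points $z_l$. Evaluation therefore never recurses across levels, and the total cost is polynomial. ∎
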